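\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{{\bf R}}\def\C{{\bf C}}\def\E{{\bf E}}\def\P{{\bf P}}\def\M{{\bf M}}
\def\F{{\cal F}}\def\Z{{\cal Z}}\def\K{{\cal K}}\def\MM{{\cal M}}\def\RR{{\cal R}}
\def\w{\widehat}\def\ww{\widetilde}\def\oo{\bar}
\def\e{\varepsilon}\def\s{\sigma}\def\g{\gamma}\def\d{\delta}
\def\la{\langle}\def\ra{\rangle}\def\I{\mathbb{I}}

\title{Mutual funds for an independent unobservable drift\\
are generated by Kalman filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a diffusion market with $n\ge2$ stocks, a non-random volatility, and an
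unobservable drift that is independent of the noise. No equation for the drift is
postulated. We assume only that it is continuous in probability, has uniformly
sub-Gaussian tails, and is at no time confined to a proper linear subspace. We prove
that if one risky fund serves all utility maximizers at all horizons up to $T$, then its
composition is the output of a linear filter whose transition matrices are multiples of
rotations. This is the Kalman estimate for an isotropic Gaussian model, although the true
drift need not be Gaussian, Markov, or continuous. When the horizons may also be stopping
times for the log-optimal wealth, we find all drifts for which one fund suffices: after a
rescaling and an explicit change of measure, the time-reversed drift must be an isotropic
random flight. For Gaussian drifts and for constant drifts, non-random horizons already
give this description.
\end{abstract}

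\section{Introduction}
We consider a market with a bond and $n$ stocks whose excess returns obey
$d\ww R(t)=\ww a(t)dt+\s(t)dw(t)$. The volatility $\s$ is known, and the drift $\ww a$
has to be inferred from prices. If $\ww a$ is a known function of time, then all
investors hold the stocks in the same proportions, whatever their utilities. This is the
mutual fund theorem of Merton (1971); see also Khanna and Kulldorff (1999). We ask for
which laws of an unobservable drift it remains true.

Optimal strategies under partial information have been computed for particular laws.
Gennotte (1986), Brennan (1998), and Lakner (1998) used the Kalman filter for a Gaussian
drift. Karatzas and Zhao (2001) treated a constant drift with a general prior. Our
starting point is Dokuchaev (2005). For a linear Gaussian drift, that paper obtains the
optimal strategies for a wide class of utilities by differentiating the solutions of one
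linear parabolic equation in $n+1$ variables. Certainty equivalence fails in general
(Kuwana (1995)), and the resulting formula contains a hedging term whose direction may
depend on the utility. The mutual fund theorem holds when this dependence disappears.

For general markets, Schachermayer, S\^irbu, and Taflin (2009) showed that, under a weak
completeness assumption, the theorem holds if and only if all European options on the
log-optimal portfolio can be hedged with one fund. Dokuchaev (2014) and Armstrong (2020)
proved versions of the theorem for classes of markets with observable random
coefficients. These results do not identify the laws of a hidden drift for which it
holds. In the one-period theory, the separating distributions were described by Ross
(1978).

We allow any drift that is independent of $w$ and satisfies the continuity, tail, and
non-degeneracy assumptions of Condition \ref{cond}, with $n\ge2$. The filtering problem is
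then nonlinear and, as a rule, infinite-dimensional. Nevertheless, \emph{if a single fund
serves all investors at all non-random horizons, then it is a Kalman filter of the
returns}, and a filter of a special isotropic form (Theorem \ref{Th1}). Every filter of
this form occurs. Thus the linear filter, which comes from the model in the papers on
Gaussian drifts, is here a consequence of fund separation. If investors may also leave the
market at times determined by the price of the log-optimal portfolio, then we obtain an
explicit necessary and sufficient condition on the law of the drift (Theorem \ref{Th2}).
The resulting class contains non-Gaussian, non-Markov, and discontinuous processes.

The passage from utilities to options in Lemma \ref{lemK}, and the sufficiency of a scalar
Brownian filtration, follow Schachermayer, S\^irbu, and Taflin (2009). The main work is
the proof of Theorem \ref{Th1}. We first show that each posterior law is an exponential
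tilt of a spherical law. Next, the tilt parameter $\Theta$ is at most quadratic in the
observations. Here Hadamard's theorem is used as in the proof of Cram\'er's theorem (see
Lukacs (1970)); a related integrality phenomenon for exponential-affine transforms appears
in Kr\"uhner and Larsson (2018). Finally, we show that the passage of time preserves the
complex cone $\Theta\cdot\Theta=0$ to first order, and this determines $\Theta$.

\section{The model and definitions}
We take the bond as the num\'eraire and fix $T>0$ and $n\ge2$. The stock prices satisfy
\[
dS_i(t)=S_i(t)\,d\ww R_i(t),\qquad d\ww R(t)=\ww a(t)dt+\s(t)dw(t),\qquad t\in[0,T].
\]
Here $w$ is an $n$-dimensional Wiener process, and $\s(t)$ is a non-random invertible
matrix, continuous in $t$. Set
\[
a(t)=\s(t)^{-1}\ww a(t),\qquad y(t)=\int_0^t\s(s)^{-1}d\ww R(s)=\int_0^ta(s)ds+w(t).
\]
From now on we call $a$ the drift. Let $\F_t$ be the completed filtration of $y$, which is
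that of the prices, and let $\w a(t)=\E\{a(t)|\F_t\}$.

We write $x\cdot z=\sum x_iz_i$, also for complex vectors. The relation $x\wedge z=0$
means that $x$ and $z$ are linearly dependent. A measure on $\R^n$ is \emph{spherical} if
it is invariant under orthogonal maps.

\subsubsection*{The model for the drift}
The following is assumed throughout.
\begin{condition}\label{cond}
The process $a$ is measurable and independent of $w$, and
\begin{itemize}
\item[(i)] $a$ is continuous in probability on $[0,T]$;
\item[(ii)] $\sup_{t\le T}\E\exp(\e|a(t)|^2)<\infty$ for some $\e>0$;
\item[(iii)] $\P(v\cdot a(t)\ne0)>0$ for all $t\in[0,T]$ and all $v\in\R^n\setminus\{0\}$.
\end{itemize}
\end{condition}

\subsubsection*{The risk neutral measure}
For a path $\xi$, put
$\Z_t(\xi)=\exp\bigl(\int_0^t\xi\cdot dy-\frac12\int_0^t|\xi|^2ds\bigr)$, and define
$\P_*$ by $d\P_*/d\P=\Z_T(a)^{-1}$. Under $\P_*$, the process $y$ is a Wiener process
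independent of $a$, and the law of $a$ is unchanged. We denote by $\M$ the integration
over $a$, and over its independent copies $a',a''$ when they occur, with $y$ held fixed.
The density of $\P$ with respect to $\P_*$ on $\F_t$ is $Z(t)=\M\Z_t(a)$. We shall use the
standard formulas (Liptser and Shiryaev (2001), Chapter 7)
\begin{equation}\label{bayes}
Z(t)\,\E\{f(a)|\F_t\}=\M[f(a)\Z_t(a)],\qquad
dZ(t)=\M[a(t)\Z_t(a)]\cdot dy(t)=Z(t)\w a(t)\cdot dy(t).
\end{equation}
They hold for any independent drift with $\E\int_0^T|a|^2dt<\infty$.

\subsubsection*{Wealth and strategies}
If $\pi(t)$ is the vector of amounts held in the stocks and $\zeta=\s^\top\pi$, then the
wealth is $X(t)=X_0+\int_0^t\zeta\cdot dy$. We identify a strategy with $\zeta$. It is
admissible if it is $\F_t$-predictable, $\int_0^T|\zeta|^2dt<\infty$ a.s., and $X\ge0$.
Each claim $\xi\in L_1(\F_T,\P_*)$ has a unique \emph{replicating strategy} $\zeta$, given
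by $\E_*\{\xi|\F_t\}=\E_*\xi+\int_0^t\zeta\cdot dy$.

\section{Problem statement and preliminary results}
An \emph{investor} has a utility $U:[0,\infty)\to\R\cup\{-\infty\}$, an initial wealth
$X_0$ with $U(X_0)>-\infty$, and a horizon $\tau\le T$, which is a stopping time. The
investor maximizes $\E U(X(\tau))$ over admissible strategies. As in Dokuchaev (2005),
concavity is not required. Instead, we assume that there are $\lambda\ge0$ and a Borel
function $F$ such that
\[
x=F(z)\ \hbox{ maximizes }\ zU(x)-\lambda x\ \hbox{ for each }z>0,
\qquad \E_*F(Z(\tau))=X_0 .
\]
Since $\E U(X(\tau))=\E_*Z(\tau)U(X(\tau))$ and $\E_*X(\tau)\le X_0$, the replicating
strategy of $F(Z(\tau))$ is optimal. We call it the strategy of the investor. For
$U=\log$ and $X_0=1$, the optimal wealth is $Z$. Let $\F^Z_t$ be the completed
right-continuous filtration of $Z$.

\begin{definition}
The \emph{mutual fund theorem holds} if there is a predictable $\R^n$-valued process
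$\phi$, called the fund, such that the strategy of every investor with a non-random
horizon $\tau\le T$ is a scalar multiple of $\phi(t)$, for almost all $(t,\omega)$. It
\emph{holds with random horizons} if this is true for all $\F^Z_t$-stopping times
$\tau\le T$.
\end{definition}

Let $\K$ be the set of claims in $L_1(\F_T,\P_*)$ whose replicating strategy satisfies
$\zeta\wedge\w a=0$ almost everywhere.
\begin{lemma}\label{lemK}
The set $\K$ is a closed linear subspace. If the mutual fund theorem holds, then
$G(Z(\tau))\in\K$ for all $G\in C_c^\infty(0,\infty)$ and all non-random $\tau\le T$. If
it holds with random horizons, this is true for all $\F^Z_t$-stopping times $\tau\le T$.
\end{lemma}
The proof uses only smooth strictly concave utilities with $U'(x)=1/x$ near $0$ and
$\infty$. Hence the results below remain valid if the class of investors is restricted to
these utilities.

\section{Main results: the fund is a Kalman filter}
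A matrix $\Lambda$ is \emph{conformal} if $\Lambda^\top\Lambda=\ell^2I_n$ for some
$\ell>0$.
\begin{definition}
A \emph{conformal filter} is a process
\begin{equation}\label{theta}
\theta(t)=\Lambda(t)\Bigl(c+\int_0^t\Lambda(s)^{-1}dy(s)\Bigr),
\end{equation}
where $c\in\R^n$, and $\Lambda$ is a non-random continuous function with conformal values
such that $\Lambda(0)=I_n$.
\end{definition}
For smooth $\Lambda$, this means that $d\theta=[-k(t)I_n+J(t)]\theta\,dt+dy$, with a
scalar $k(t)$ and a skew-symmetric $J(t)$. The basic example is an exponential moving
average of the normalized returns, with one decay rate for all stocks.

\begin{theorem}\label{Th1}
Let $n\ge2$ and let Condition \ref{cond} be satisfied. If the mutual fund theorem holds,
then there is a conformal filter $\theta$ such that, for every $t$, almost surely,
\begin{equation}\label{post}
\P(a(t)\in dx\,|\,\F_t)=e^{\theta(t)\cdot x}\nu_t(dx),\qquad \w a(t)=\g(t)\theta(t).
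\end{equation}
Here $\nu_t$ is a random spherical measure and $\g(t)>0$ is a random scalar. Every
investor with a non-random horizon holds the stocks in the proportions
$(\s(t)^\top)^{-1}\theta(t)$.

Conversely, for every conformal filter $\theta$ there is a Gaussian drift satisfying
Condition \ref{cond} for which the Kalman estimate $\w a$ is a non-random positive
multiple of $\theta$, and the mutual fund theorem holds with the fund $\theta$.
\end{theorem}

We now describe the drifts themselves.
\begin{definition}
A process $\oo a$ on $[0,T]$ is a \emph{backward random flight} if, for all
$0=t_0<\dots<t_m=T$, the joint law of
\begin{equation}\label{D}
D_j=\oo a(t_j)-\oo a(t_{j+1})\quad(0\le j<m),\qquad D_m=\oo a(t_m)
\end{equation}
does not change when each $D_j$ is multiplied by its own orthogonal matrix.
\end{definition}
In other words, given the lengths of the steps $D_j$, their directions are independent and
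uniform. The lengths may depend on each other in any way. A related symmetry of
martingales was studied by Ocone (1993).

\begin{theorem}\label{Th2}
Let $n\ge2$ and let Condition \ref{cond} be satisfied. The following are equivalent.
\begin{itemize}
\item[(i)] The mutual fund theorem holds with random horizons.
\item[(ii)] For some $c$ and $\Lambda$ as in (\ref{theta}), the process
$\oo a(t)=\Lambda(t)^\top a(t)$ is a backward random flight under the probability measure
\[
d\oo\P={\rm const}\cdot\exp\Bigl(-c\cdot a(0)-\frac12\int_0^T|a(t)|^2dt\Bigr)d\P .
\]
\item[(iii)] For some conformal filter $\theta$, the variable $Z(T)$ is a functional of
the path $|\theta(\cdot)|$.
\end{itemize}
In that case, (ii) and (iii) hold for the filter of Theorem \ref{Th1}, and $\F^Z_t$ is the
filtration of its norm $|\theta|$. The optimal wealth of each of these investors has the
form $X_0+\int_0^tk\,dZ$ with an $\F^Z_t$-predictable process $k$.
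\end{theorem}
By the last statement, an investor needs to watch only the price of the fund. This can
fail in general Brownian markets, even when all path-dependent options on the fund can be
hedged with it (Schachermayer, S\^irbu, and Taflin (2009), Proposition 3.8 in the arXiv
version).

\begin{remark}{\rm
For non-random horizons, (\ref{post}) is necessary and (ii) is sufficient. We show below
that (ii) is also necessary if the drift is Gaussian or constant. We do not know whether
random horizons can be dropped from Theorem \ref{Th2} for all drifts.}
\end{remark}
\begin{remark}{\rm
Independence and non-degeneracy cannot simply be omitted. If $a(t)$ lies on a known line,
then this line is the fund, whatever the law of $a$. If $a$ is an $\F_t$-predictable unit
vector, then $Z$ is a functional of the scalar Wiener process $\int a\cdot dy$, and $a$ is
the fund.}
\end{remark}

\section{Special cases}
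\begin{corollary}\label{cor1}
Let the drift satisfy Condition \ref{cond} and be either Gaussian or constant in time.
Then the mutual fund theorem holds if and only if it holds with random horizons. For a
Gaussian drift, this happens exactly when $\w a$ is a non-random positive multiple of a
conformal filter. For a constant drift, it happens exactly when the prior has the form
$e^{c\cdot x}\nu(dx)$ with $\nu$ spherical.
\end{corollary}
The next statement concerns the model of Dokuchaev (2005) without feedback from returns,
written for the normalized drift.
\begin{corollary}\label{cor2}
Let $da(t)=\alpha(t)[m(t)-a(t)]dt+\beta(t)dW(t)$, with continuous non-random coefficients.
Let $a(0)$ be Gaussian with a non-singular covariance $\g_0$, and let $a(0)$, $w$, and the
Wiener process $W$ be independent. The mutual fund theorem holds if and only if
\[
\g_0,\quad\alpha(t)+\alpha(t)^\top,\quad\beta(t)\beta(t)^\top\quad
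\hbox{are multiples of $I_n$},\qquad\hbox{and}\quad\alpha(t)m(t)=0
\]
for all $t$.
\end{corollary}
In particular, mean reversion to a non-zero risk premium rules out a single fund in this
model. When the conditions hold, $(|\w a|^2,\log Z)$ is a diffusion. The linear parabolic
equation for the optimal wealth then needs two space variables instead of $n+1$.

We give three non-Gaussian examples.

(i) {\it Hidden Markov chains}. By (\ref{post}), the law of $a(t)$ must be equivalent to a
spherical law, so it has no atoms outside the origin. Hence the mutual fund theorem fails
for every finite-state drift that satisfies Condition \ref{cond}.

(ii) {\it Unknown parameters of mean reversion}. Fix $k>0$, and let $g$ be an unobserved
random variable with values in $(0,k)$. Given $g$, let $a(0)$ be $N(0,gI_n)$ and
\[
da=-(k-g)a\,dt+\sqrt{2kg-g^2}\,dW .
\]
For known $g$, the Kalman estimate would be $g\theta$, where $d\theta=-k\theta dt+dy$ and
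$\theta(0)=0$. Thus $Z(T)$ is the average over $g$ of
$\exp(g\int\theta\cdot dy-\frac12g^2\int|\theta|^2dt)$. By It\^o's formula for
$|\theta|^2$, this is a functional of $|\theta|$. So the mutual fund theorem holds for
every law of $g$, although $a$ is in general neither Gaussian nor Markov.

(iii) {\it A premium that disappears}. Let $a(t)=\xi\,\I_{\{t<\varsigma\}}$, where
$\xi\ne0$ is bounded and spherical, and $\varsigma$ is an independent exponential time.
Exactly one of the steps (\ref{D}) is non-zero. Condition (ii) of Theorem \ref{Th2} holds
with $c=0$ and $\Lambda=I_n$, and the fund is $y(t)$.

\section{Appendix: Proofs}
{\it Proof of Lemma \ref{lemK}}. Linearity is clear. If claims converge in $L_1$, then the
corresponding continuous martingales converge uniformly in probability. Their integrands
then converge in $L_2(0,T)$ in probability, so $\K$ is closed.

The logarithmic investor with horizon $T$ uses the strategy $Z\w a$. Any two multiples of
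$\phi$ are linearly dependent, so the claims of all investors served by $\phi$ lie in
$\K$. For small $\kappa\ge0$, the function $F(z)=z+\kappa G(z)$ is an increasing
diffeomorphism of $(0,\infty)$. It corresponds to the utility defined by $U'(F(z))=1/z$,
with $\lambda=1$ and $X_0=\E_*F(Z(\tau))$. Subtracting the claims for $\kappa>0$ and
$\kappa=0$ gives the result. $\Box$

\medskip
We shall replace $dy$ by non-random inputs. Let $\MM_t$ be the space of finite
$\R^n$-valued measures on $[0,t]$, and let $\d_t$ be the unit mass at $t$. For
$u\in\MM_t$, put
\[
\la u,a\ra=\int a\cdot du,\qquad q_t=\exp\Bigl(-\frac12\int_0^t|a|^2ds\Bigr),\qquad
L_t(u)=\M\bigl[q_te^{\la u,a\ra}\bigr].
\]
The same formulas are used for complex $u$, and $q_t',q_t''$ refer to $a',a''$. For a
function $f(u)$, the symbols $\nabla_sf$, $\nabla_s^2f$, $\Delta_sf$ denote the gradient,
Hessian, and Laplacian of $\eta\mapsto f(u+\eta\d_s)$ at $\eta=0$.

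By Jensen's inequality, $\E\exp(\e\int|a|^2d\mu)$ is bounded over all probability measures
$\mu$ on $[0,T]$. Therefore $e^{|\la u,a\ra|}$ has all moments, uniformly over $u$ of
bounded total variation, and $\exp\int_s^t|a|^2dr$ is bounded in $L_4$ for
$0\le t-s\le h:=\e/4$. The process $a$ is continuous in every $L_p$, $p<\infty$. So if
$u_k\to u$ weakly with bounded total variations, then $\la u_k,a\ra\to\la u,a\ra$ in
$L_2$. Continuity in $u$ is always understood in this sense. These facts show that the
expectations used below are jointly continuous in $u$ and the time parameters, and are
entire functions of $u$ on finite-dimensional subspaces.

\begin{lemma}\label{lemT}
Let $t>0$. Let $\xi$ be a measurable mean-square continuous process on $[0,t]$ and let
$\Phi$ be an integrable variable, both defined on an auxiliary probability space with
expectation $\M$. Suppose that $\M[\Phi\exp\int_0^t\xi\cdot dy]$ converges absolutely and
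vanishes for almost every Wiener path $y$. Then $\M[\Phi e^{\la u,\xi\ra}]=0$ for every
$u\in\MM_t$ for which this expectation converges absolutely.
\end{lemma}
{\it Proof}. Take a version of $\int\xi\cdot dy$ that is jointly measurable in $y$ and
$\xi\in L_2(0,t)$. Let ${\cal G}$ be the completed $\s$-algebra generated by $\xi$ as an
element of $L_2(0,t)$. By the Cameron--Martin theorem, we can fix a path $y$ such that
\[
\M\Bigl[\Phi\exp\Bigl(\int\xi\cdot dy+\int\xi\cdot f\,ds\Bigr)\Bigr]=0,
\]
with absolute convergence, for all finite rational combinations $f$ of a basis of
$L_2(0,t)$. By uniqueness of Laplace transforms, the signed measure with density
$\Phi\exp\int\xi\cdot dy$ vanishes on ${\cal G}$. The exponential is positive and
${\cal G}$-measurable, so $\M\{\Phi|{\cal G}\}=0$. Finally, $\la u,\xi\ra$ is
${\cal G}$-measurable by mean-square continuity. $\Box$

\begin{lemma}\label{lemC}
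Let $n\ge2$, and let $f>0$ be a smooth function on $\R^n$ with a positive definite
Hessian. If $\nabla|\nabla f|^2\wedge\nabla f\equiv0$, then $f$ has a minimum point
$\eta_0$ and is a function of $|\eta-\eta_0|$.
\end{lemma}
{\it Proof}. By the hypothesis, the integral curves of $N=\nabla f/|\nabla f|$ are
straight lines. They extend forward indefinitely, since $\nabla f\ne0$ where $f>\inf f$.
Let $\inf f<b<f(\eta)$, and let $z_b(\eta)$ be the projection of $\eta$ on the convex set
$\{f\le b\}$. The point $\eta$ lies on the integral curve that starts at $z_b(\eta)$.
Hence
\[
N(\eta)=\frac{\eta-z_b(\eta)}{|\eta-z_b(\eta)|}.
\]
Let $b\downarrow\inf f$. If the infimum is not attained, then $|z_b(\eta)|\to\infty$. As
$z_b$ is 1-Lipschitz, $N$ is then constant, which contradicts strict convexity for
$n\ge2$. So there is a unique minimum point $\eta_0$, and $z_b(\eta)\to\eta_0$. Thus
$\nabla f(\eta)$ is parallel to $\eta-\eta_0$, and $f$ is constant on the connected
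spheres about $\eta_0$. $\Box$

\medskip
{\it Proof of Theorem \ref{Th1}}. Assume that the mutual fund theorem holds.

\smallskip
{\it Step 1: an identity for two copies of the drift}. For $s\le t\le s+h$ and
$u\in\MM_s$, put
\[
V_{s,t}(u)=\M\Bigl[q_sq_s'\,e^{\la u,a+a'\ra}\exp\int_s^ta\cdot a'\,dr\Bigr],
\qquad H_{s,t}(u)=\frac{\partial}{\partial t}V_{s,t}(u).
\]
Thus $H_{s,t}$ is the same expectation with the additional factor $a(t)\cdot a'(t)$. In
particular,
\[
H_t:=H_{t,t}=\nabla_tL_t\cdot\nabla_tL_t .
\]
We claim that
\begin{equation}\label{wedge}
\nabla_sH_{s,t}(u)\wedge\nabla_sL_s(u)=0,\qquad u\in\MM_s,\quad s\le t\le s+h .
\end{equation}

Fix $t$ and let $s_0=\max(0,t-h)$. For $s\in[s_0,t]$,
\[
M(s):=\E_*\{Z(t)^2|\F_s\}
=\M\Bigl[\Z_s(a)\Z_s(a')\exp\int_s^ta\cdot a'dr\Bigr]
=\M\Bigl[\Z_s(a+a')\exp\int_0^ta\cdot a'dr\Bigr].
\]
By (\ref{bayes}), this is at most $Z(s)^2\E\{\exp\frac12\int_s^t|a|^2dr\,|\,\F_s\}^2$,
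which is finite a.s. The same bound applies with polynomial factors inserted. Given
$\F_{s_0}$, the process $M$ is therefore a finite mixture of exponential martingales, with
the drift $a+a'$ square integrable under the mixing law. The second formula in
(\ref{bayes}) gives
\[
dM(s)=\zeta(s)\cdot dy(s),\qquad
\zeta(s)=\M\Bigl[(a(s)+a'(s))\Z_s(a)\Z_s(a')\exp\int_s^ta\cdot a'dr\Bigr].
\]

Take $G_j\in C_c^\infty(0,\infty)$ with $0\le G_j(z)\uparrow z^2$. By Lemma \ref{lemK},
the claims
\[
\I_{\{M(s_0)\le k\}}\bigl(G_j(Z(t))-\E_*\{G_j(Z(t))|\F_{s_0}\}\bigr)
\]
belong to $\K$, and so does their $L_1$-limit as $j\to\infty$. Since $k$ is arbitrary,
$\zeta(s)\wedge\w a(s)=0$ a.s., for almost all $s\in[s_0,t]$. For such $s$, apply Lemma
\ref{lemT} on $[0,s]$ to $\xi=a+a'+a''$ and to the components of
\[
\Phi=\bigl[(a(s)+a'(s))\wedge a''(s)\bigr]\,q_sq_s'q_s''\exp\int_s^ta\cdot a'dr .
\]
We obtain $\nabla_sV_{s,t}\wedge\nabla_sL_s=0$ on $\MM_s$. By continuity this holds for
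all $s\in[s_0,t]$. Differentiation in $t$ gives (\ref{wedge}), with the boundary cases
following by continuity.

\smallskip
{\it Step 2: spherical symmetry}. For real $u\in\MM_t$, the function
$\eta\mapsto L_t(u+\eta\d_t)$ has a positive definite Hessian by Condition
\ref{cond}(iii). By (\ref{wedge}) with $s=t$ and Lemma \ref{lemC}, it has a minimum point,
which we denote by $-\Theta_t(u)$, and
\begin{equation}\label{rad}
L_t(u+\eta\d_t)\ \hbox{ depends on $\eta$ only through }\ |\eta+\Theta_t(u)| .
\end{equation}
Clearly,
\begin{equation}\label{shift}
\Theta_t(u+\eta\d_t)=\Theta_t(u)+\eta .
\end{equation}
Unique minimum points of convex functions are stable under pointwise convergence, so
$\Theta_t(u)$ is jointly continuous. By the implicit function theorem, $\Theta_t$ is real
analytic on finite-dimensional subspaces. By (\ref{rad}) and uniqueness of Laplace
transforms, the law of $a(t)$ under the measure $q_te^{\la u,a\ra}d\P$ equals
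$e^{\Theta_t(u)\cdot x}$ times a spherical measure.

\smallskip
{\it Step 3: $\Theta_t$ has degree at most two}. Fix $t$ and $u\in\MM_t$. Let $Q$ be the
probability measure proportional to $q_t\,d\P$, and put
\[
\Psi(z,x)=\E_Q\{e^{z\la u,a\ra}\,|\,a(t)=x\},\qquad
\vartheta(z)=\Theta_t(zu)-\Theta_t(0).
\]
For almost every $x$, the conditional expectation of $\exp(\e'\la u,a\ra^2)$ is finite for
some fixed $\e'>0$. Hence $\Psi(\cdot,x)$ is entire of order at most two. For real $z$,
Step 2 shows that $\Psi(z,x)e^{-\vartheta(z)\cdot x}$ is the density of one spherical
measure with respect to another. So it is a function of $|x|$ almost everywhere.

The law of $a(t)$ is equivalent to a spherical measure and is not concentrated at zero. By
Fubini's theorem there are a sphere of positive radius and a subset $\Sigma$ of it, of
full surface measure, such that
\begin{equation}\label{ratio}
\Psi(z,x)=\Psi(z,x')\,e^{\vartheta(z)\cdot(x-x')},\qquad x,x'\in\Sigma .
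\end{equation}
This holds first for all rational $z$, and then for all real $z$ by continuity.

The differences $x-x'$ span $\R^n$. Taking logarithmic derivatives in (\ref{ratio}), we
see that $\vartheta'$ extends to a meromorphic function on $\C$. Let $v\in\C^n$ be its
residue at any point $z_0$. Then $v\cdot(x-x')$ is the difference of the orders of the
zeros of $\Psi(\cdot,x)$ and $\Psi(\cdot,x')$ at $z_0$, so it is an integer. Since
$\Sigma$ is dense in a connected sphere, this integer is zero. Thus the two entire
functions have the same zeros, with multiplicities. By Hadamard's factorization theorem,
their ratio is the exponential of a polynomial of degree at most two. Hence $\vartheta$ is
a polynomial of degree at most two.

It follows that, on each finite-dimensional subspace, the Taylor series of $\Theta_t$ at
zero has no terms of degree above two. The linear and quadratic parts can be written as
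finite differences of $\Theta_t$, so they are jointly continuous in $(t,u)$. Therefore
\begin{equation}\label{quad}
\Theta_t(u)=c_t+\int_{[0,t]}A_t(r)\,u(dr)+C_t(u,u).
\end{equation}
Here $c_t$ and the matrix $A_t(r)$ are continuous, and $C_t$ is a symmetric bilinear map
determined by its values on point masses. By (\ref{shift}), $A_t(t)=I_n$ and $C_0=0$. We
extend (\ref{quad}) to complex $u$ and put
\[
\rho_t(u)=\Theta_t(u)\cdot\Theta_t(u).
\]
The degree of $\rho_t$ is four if $C_t\ne0$, and two otherwise.

\smallskip
{\it Step 4: the complex cone}. Fix $s<T$ and a real $u^0\in\MM_s$ with $\Theta_s(u^0)=0$.
We claim that, for all sufficiently small $\eta\in\C^n$ with $\eta\cdot\eta=0$,
\begin{equation}\label{null}
\rho_t(u^0+\eta\d_s)=o(t-s)\qquad\hbox{as }t\downarrow s .
\end{equation}
Write $u=u^0+\eta\d_s$. We have
\[
H_{s,t}(u)=\M\Bigl[a(t)\cdot a'(t)\,q_tq_t'\,e^{\la u,a+a'\ra}
\exp\Bigl(\frac12\int_s^t|a+a'|^2dr\Bigr)\Bigr].
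\]
The last exponential equals $1+\frac12(t-s)|a(s)+a'(s)|^2+o(t-s)$ in $L_2$. Hence
\begin{equation}\label{exp}
H_t(u)=H_{s,t}(u)-\tfrac12(t-s)\Delta_sH_s(u)+o(t-s),
\end{equation}
locally uniformly in $\eta\in\C^n$. By Cauchy's formula, (\ref{exp}) may be differentiated
in $\eta$.

For real $\eta\ne0$, the vector $\nabla_sL_s(u)$ is a non-zero multiple of $\eta$. By
(\ref{wedge}), both $H_{s,t}(u)$ and $H_s(u)$ are radial functions of $\eta\in\R^n$, and
so is $\Delta_sH_s(u)$. Being entire, they are power series in $\eta\cdot\eta$. Thus
(\ref{exp}) gives
\begin{equation}\label{two}
\nabla_sH_t(u^0)=o(t-s),\qquad
H_t(u^0+\eta\d_s)=H_t(u^0)+o(t-s)\quad\hbox{if }\eta\cdot\eta=0 .
\end{equation}
Further,
\[
\nabla_sH_t(u^0)=2\,\M\bigl[a(s)a(t)^\top q_te^{\la u^0,a\ra}\bigr]\nabla_tL_t(u^0),
\]
and the matrix here tends to the positive definite matrix $\nabla_s^2L_s(u^0)$. So
$\nabla_tL_t(u^0)=o(t-s)$, and in particular $H_t(u^0)=o(t-s)$. By (\ref{two}),
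$H_t(u)=o(t-s)$ whenever $\eta\cdot\eta=0$.

It remains to compare $H_t$ with $\rho_t$. For real $u$, and hence for complex $u$,
\[
\nabla_tL_t(u)\wedge\Theta_t(u)=0,\qquad \nabla_tL_t(u)=N_t(u)\Theta_t(u),\qquad
N_t(u):=\int_0^1\nabla_t^2L_t\bigl(u-p\,\Theta_t(u)\d_t\bigr)dp .
\]
If $\Theta_t(u)\ne0$, then $\nabla_tL_t(u)=g\,\Theta_t(u)$ for an eigenvalue $g$ of
$N_t(u)$, and so $H_t(u)=g^2\rho_t(u)$. For small $|\eta|$ and $t-s$, the matrix $N_t(u)$
is close to $\nabla_s^2L_s(u^0)$, so $|g|$ is bounded away from zero. This proves
(\ref{null}).

\smallskip
{\it Step 5: determination of $\Theta$}. Let $J\subset[0,T]$ be an interval on which the
degree $d$ of $\rho_t$ is constant, and let $s\in J$, $s<\sup J$. Take a
finite-dimensional subspace $E=E_0\oplus\R^n\d_s$ of $\MM_s$ on which $\rho_s$ has degree
$d$. It may be chosen to contain any two given elements of $\MM_s$. By (\ref{shift}), the
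map
\[
(v,\eta)\mapsto v+(\eta-\Theta_s(v))\d_s,\qquad v\in E_0,
\]
is a polynomial change of coordinates on $E$ with a polynomial inverse. In these
coordinates, $\rho_s=\eta\cdot\eta$.

Consider a polynomial on $E$ of degree at most $d$ that vanishes at all points covered by
(\ref{null}), that is, for real $v$ and small $\eta$ with $\eta\cdot\eta=0$. It then
vanishes for all complex $v$ and all $\eta$ with $\eta\cdot\eta=0$. Since $\eta\cdot\eta$
is square-free for $n\ge2$, the polynomial is divisible by $\rho_s$. Comparing degrees, we
see that it is a constant multiple of $\rho_s$. Consequently, the values at finitely many
of these points define a norm on the space of polynomials of degree at most $d$ modulo
$\rho_s$. Now (\ref{null}) shows that there are numbers $b_t$ with
\begin{equation}\label{prop}
\rho_t=b_t\rho_s+o(t-s)\quad\hbox{on }E,\qquad t\downarrow s .
\end{equation}
By continuity, $b_t\to1$.

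Fix a unit vector $e_1$ and put $v_r=(e_1-c_r)\d_r$, so that $\rho_r(v_r)=1$. By uniform
continuity, there is $h_1>0$ such that $\rho_t(v_r)>0$ whenever $0\le t-r\le h_1$. Let
$r\in J$ and $u\in\MM_r$. By (\ref{prop}), the continuous function
$t\mapsto\rho_t(u)/\rho_t(v_r)$ has zero right derivative on $J\cap[r,r+h_1]$. Hence it is
constant there. With $b=\rho_t(v_r)$, we obtain
\[
|\Theta_t(u+\eta\d_r)|^2=b\,|\Theta_r(u)+\eta|^2,\qquad u\in\MM_r,\quad\eta\in\R^n .
\]
A polynomial map of linear growth is affine. So
$\Theta_t(u+\eta\d_r)=K(u)(\Theta_r(u)+\eta)$, where $K(u)^\top K(u)=bI_n$. By
(\ref{quad}), $K(u)\eta=A_t(r)\eta+2C_t(u,\eta\d_r)$. Thus $K$ is affine in $u$ and
bounded, hence constant. We have proved that, for $r,t\in J$ with $0\le t-r\le h_1$, the
matrix $A_t(r)$ is conformal and
\begin{equation}\label{flow}
\Theta_t(u)=A_t(r)\Theta_r(u),\qquad C_t(u,\eta\d_r)=0,\qquad u\in\MM_r,\quad\eta\in\R^n .
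\end{equation}

The set $\{t:C_t\ne0\}$ is relatively open and does not contain $0$. Suppose that it has a
component $J$, with left endpoint $r_0$. Then $C_{r_0}=0$. Take $t\in J$ with
$t-r_0\le h_1$. Relations (\ref{flow}) hold for $r\in(r_0,t]$, and for $r=r_0$ by
continuity. The first relation with $r=r_0$ shows that $C_t$ vanishes on $\MM_{r_0}$. The
second shows that $C_t$ vanishes on any two point masses of which one lies in $(r_0,t]$.
So $C_t=0$, a contradiction.

Therefore $C_t=0$ for all $t$, and we may take $J=[0,T]$. Iterating (\ref{flow}) and using
(\ref{shift}), we find that $A_t(r)$ is conformal and $\Theta_t=A_t(r)\Theta_r$ on $\MM_r$
for all $r\le t$. Put $\Lambda(t)=A_t(0)$ and $c=c_0$. Then $c_t=\Lambda(t)c$ and
$A_t(r)=\Lambda(t)\Lambda(r)^{-1}$, that is,
\begin{equation}\label{lin}
\Theta_t(u)=\Lambda(t)\Bigl(c+\int_{[0,t]}\Lambda(r)^{-1}u(dr)\Bigr).
\end{equation}

\smallskip
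{\it Step 6: return to the observed path}. Define $\theta$ by (\ref{theta}). For $t=0$,
the first relation in (\ref{post}) was obtained in Step 2. For $t>0$, let $u_k=dy_k$,
where $y_k$ is the $k$th dyadic polygonal interpolation of $y$ on $[0,t]$. Then
$\la u_k,a\ra=\int_0^t\Pi_ka\cdot dy$, where $\Pi_k$ are orthogonal projections in
$L_2(0,t)$ that tend to the identity. For each fixed path $a$, the variables
$q_te^{\la u_k,a\ra}$ have norm at most one in $L_1(\P_*)$ and converge there to
$\Z_t(a)$. By dominated convergence and (\ref{bayes}),
\[
L_t(u_k+\eta\d_t)\to Z(t)\,\E\{e^{\eta\cdot a(t)}|\F_t\}\quad\hbox{in }L_1(\P_*).
\]
Along a subsequence, the convergence is almost sure for all rational $\eta$, and hence
locally uniform by convexity. By (\ref{lin}), $\Theta_t(u_k)\to\theta(t)$ in probability.
So, by (\ref{rad}), the limit is a function of $|\eta+\theta(t)|$. This gives the first
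relation in (\ref{post}). The function is strictly convex, so its gradient at $\eta=0$ is a
positive multiple of $\theta(t)$. This gives the second relation. As $\theta(t)\ne0$ a.s.
for $t>0$, the fund $\phi$ is a non-zero multiple of $\theta$ almost everywhere.

\smallskip
{\it Step 7: the converse}. Let $\theta$ be any conformal filter, with
$\Lambda^\top\Lambda=\ell^2I_n$. Put
\[
x(t)=\Lambda(t)^{-1}\theta(t),\qquad B(t)=\int_0^t\frac{\theta\cdot dy}{|\theta|}.
\]
Under $\P_*$, the process $x$ is a Wiener process started at $c$ and run with the clock
$\int\ell^{-2}dt$. It does not vanish for $t>0$. The process $B$ is a scalar
$\F_t$-Wiener process, and
\[
d|x|^2=2\ell^{-1}|x|\,dB+n\ell^{-2}dt .
\]
This squared Bessel equation has a unique strong solution. Hence $|\theta|=\ell|x|$ and
$B$ generate the same completed filtration, which we denote by $\RR_t$.

Suppose that $Z(T)$ is $\RR_T$-measurable. Then $Z$ is an integral with respect to $B$ and
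is $\RR_t$-adapted. For any $\F^Z_t$-stopping time $\tau$, the claim $F(Z(\tau))$ is then
also an integral with respect to $B$. So the mutual fund theorem holds with random
horizons, with the fund $\theta$. This applies whenever $\w a=\g\theta$ with a non-random
$\g$, since then $dZ=Z\g|\theta|\,dB$.

Now take $a(t)=(\Lambda(t)^\top)^{-1}\xi$, where $\xi$ is $N(c,I_n)$. By (\ref{bayes}),
\[
\w a(t)=\ell(t)^{-2}\Bigl(1+\int_0^t\ell^{-2}ds\Bigr)^{-1}\theta(t).
\]
This completes the proof. $\Box$

\medskip
{\it Proof of Theorem \ref{Th2}}. We keep the notation $x$, $B$, $\ell$, $\RR_t$. The
implication (iii)$\Rightarrow$(i) was proved in Step 7.

\smallskip
(i)$\Rightarrow$(iii). Let $\theta$ be the filter of Theorem \ref{Th1}. Then
$dZ=Z|\w a|\,dB$ with $|\w a|>0$ almost everywhere. The process $|\w a|^2$ is the density
of the quadratic variation of $\log Z$. So $B$ is $\F^Z_t$-adapted, and
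$\RR_t\subset\F^Z_t$.

We first show that $L_1(\F^Z_T,\P_*)\subset\K$. Let $G\in C_c^\infty(0,\infty)$ and
$Y=G''(Z)Z^2|\w a|^2$, so that $\E_*\int_0^T|Y|dt<\infty$. For $\Gamma\in\F^Z_t$, apply
Lemma \ref{lemK} to the horizons $t$ and $t+\kappa\I_\Gamma$, where $0<\kappa\le T-t$. By
It\^o's formula,
\[
\I_\Gamma\int_t^{t+\kappa}Y(s)ds\in\K .
\]
By Lebesgue's differentiation theorem in $L_1(\P_*)$, for almost every $t$ we have
$\I_\Gamma Y(t)\in\K$ for all $\Gamma\in\F^Z_t$. So $\K$ contains every integrable
$\F^Z_t$-measurable claim that vanishes on $\{Y(t)=0\}$. For a suitable countable family
of functions $G$, the events $\{Y(t)\ne0\}$ cover a set of probability one. Hence
$L_1(\F^Z_t,\P_*)\subset\K$, and it remains to let $t\uparrow T$.

Next we compute the law of $e(t)=x(t)/|x(t)|$ given $\F^Z_T$. Let $f$ be an eigenfunction
of the Laplacian on the unit sphere, with eigenvalue $-2\mu$. Fix $0<s<t$, and put
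\[
I(r)=\mu\int_s^r\ell^{-2}|x|^{-2}dp,\qquad N(r)=f(e(r))\exp I(r),\qquad r\ge s .
\]
By It\^o's formula, $N$ is a local martingale whose integrand is orthogonal to $\theta$.
It is bounded up to the time at which $I$ reaches a level $k$. Let $\xi$ be a bounded
$\F^Z_T$-measurable variable that vanishes on $\{I(t)\ge k\}$. Since $\xi\in\K$, its
martingale is orthogonal to $N$. Stopping at level $k$ gives
$\E_*\{\xi N(t)|\F_s\}=N(s)\E_*\{\xi|\F_s\}$. As $I(t)$ is $\F^Z_T$-measurable and $k$ is
arbitrary,
\begin{equation}\label{skew}
\E_*\{f(e(t))\,|\,\F_s\vee\F^Z_T\}=\exp(-I(t))\,f(e(s)).
\end{equation}
The eigenfunctions span a dense set of continuous functions on the sphere. So, given
$\F^Z_T$, the process $e$ is Markov with $\RR_T$-measurable transition kernels.

Let $s\downarrow0$ in (\ref{skew}). If $c\ne0$, then $e(s)\to c/|c|$. If $c=0$ and
$\mu>0$, then $I(t)\to\infty$. In both cases the limit is $\RR_T$-measurable, so the
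conditional law of each $e(t)$ is $\RR_T$-measurable as well. Thus the conditional law of
the whole path $x$ given $\F^Z_T$ is $\RR_T$-measurable. Since $x$ generates $\F_T$, it
follows that $\F^Z_T=\RR_T$. This proves (iii). By Step 7, $\F^Z_t=\RR_t$ for all $t$. The
last assertion of the theorem follows from $dB=dZ/(Z|\w a|)$.

\smallskip
(iii)$\Rightarrow$(ii). Since $a\cdot dy=\oo a\cdot dx$, we have
$Z(T)=\M[q_T\exp\int_0^T\oo a\cdot dx]$. Let $O:[0,T]\to SO(n)$ be smooth, with
$O(0)=I_n$. The process $Ox$ is a copy of $x$ with an added linear drift, so its law is
equivalent to that of $x$. Also $|Ox|=|x|$. Therefore (iii) gives, almost surely,
\begin{equation}\label{gauge}
\M\Bigl[q_T\exp\int\oo a\cdot d(Ox)\Bigr]=\M\Bigl[q_T\exp\int\oo a\cdot dx\Bigr].
\end{equation}
Here
\[
\int\oo a\cdot d(Ox)=c\cdot\int_0^T\dot O^\top\oo a\,dr
+\int\Bigl(O(t)^\top\oo a(t)+\int_t^T\dot O^\top\oo a\,dr\Bigr)\cdot dx(t).
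\]
So Lemma \ref{lemT} applies to the difference of the two sides, on the disjoint union of
two copies of the probability space. It shows that (\ref{gauge}) holds for every
non-random right-continuous path $x$ of bounded variation with $x(0-)=c$.

Let $0=t_0<\dots<t_m<T$, and let $x$ be the step path that jumps to the value $x_j$ at
time $t_j$. Given $O_0,\dots,O_m\in SO(n)$, let $O$ move to $O_j$ along a fixed curve
during $[t_j,t_j+\kappa]$, and be constant elsewhere. As $\kappa\to0$, the measures
$d(Ox)$ converge weakly, with bounded total variations, to the increments of the step path
with values $O_jx_j$. Summation by parts gives
\begin{equation}\label{parts}
c\cdot a(0)+\int\oo a\cdot dx=\sum_{j=0}^mx_j\cdot D_j ,
\end{equation}
with $D_j$ as in (\ref{D}). Hence (\ref{gauge}) becomes
\[
\oo\E\exp\sum_jO_jx_j\cdot D_j=\oo\E\exp\sum_jx_j\cdot D_j .
\]
The group $SO(n)$ is transitive on spheres, so this Laplace transform depends only on
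$|x_0|,\dots,|x_m|$. By continuity we may let $t_m=T$, and (ii) follows.

\smallskip
(ii)$\Rightarrow$(iii). Now let $x$ be the observed process, and put
$S_k=\sum_jx(t_j)\cdot D_j$ for the $k$th dyadic partition of $[0,T]$. Let $\oo\M$ denote
the integration over the $\oo\P$-law of $a$, with $x$ fixed. By (ii), $\oo\M e^{S_k}$ is a
function of the numbers $|x(t_j)|$. By (\ref{parts}) and mean-square continuity,
\[
S_k\to S:=c\cdot a(0)+\int_0^T\oo a\cdot dx\quad\hbox{in }L_2(\P_*),
\]
and therefore almost surely along a subsequence.

Conditioning on the lengths $|D_j|$ shows that $\oo\M e^{2S_k}$ is non-decreasing in each
$|x(t_j)|$. Replace every $x(t_j)$ by $re_1$, where $r=\max_t|x(t)|$. Since
$\sum_jD_j=a(0)$, we get
\[
\oo\M e^{2S_k}\le\oo\M\exp(2r\,e_1\cdot a(0))<\infty .
\]
Thus, for almost every path $x$, the variables $e^{S_k}$ are uniformly integrable, and
$\oo\M e^{S_k}\to\oo\M e^{S}={\rm const}\cdot Z(T)$ along the subsequence. So $Z(T)$ is
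$\RR_T$-measurable. $\Box$

\medskip
{\it Proof of Corollary \ref{cor1}}. Assume that the mutual fund theorem holds. For a
Gaussian drift, the posterior law of $a(t)$ is Gaussian with a non-random covariance. By
(\ref{post}), it is $N(\g(t)\theta(t),\g(t)I_n)$, so $\g$ is non-random. By Step 7, the
relation $\w a=\g\theta$ with non-random $\g$ implies the theorem with random horizons.

For a constant drift, (\ref{post}) at $t=0$ gives the stated form of the prior. Such a
prior satisfies condition (ii) of Theorem \ref{Th2} with $\Lambda=I_n$. $\Box$

\medskip
{\it Proof of Corollary \ref{cor2}}. The Kalman--Bucy equations for the mean $\w a$ and
the covariance $P$ are
\[
d\w a=[\alpha m-(\alpha+P)\w a]dt+P\,dy,\qquad
\dot P=-\alpha P-P\alpha^\top-P^2+\beta\beta^\top,\qquad P(0)=\g_0 .
\]
Let $\psi$ solve $\dot\psi=-(\alpha+P)\psi$, $\psi(0)=I_n$. Then
\[
\w a(t)=\psi(t)\Bigl(\E a(0)+\int_0^t\psi^{-1}\alpha m\,ds+\int_0^t\psi^{-1}P\,dy\Bigr).
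\]
If the mutual fund theorem holds, then $P=\g I_n$ and $\w a=\g\theta$ with a non-random
$\g$. Comparing the kernels of the stochastic integrals gives
$\psi(t)=\g(t)\Lambda(t)/\g(0)$. So $\psi$ is conformal, and $\alpha+\alpha^\top$ is a
multiple of $I_n$. Comparing the non-random terms gives $\alpha m=0$. The Riccati equation
then shows that $\beta\beta^\top$ is a multiple of $I_n$.

Conversely, under the stated conditions $P=\g I_n$ with $\g>0$, the matrix $\psi$ is
conformal, and $\w a/\g$ is a conformal filter. Corollary \ref{cor1} applies. $\Box$

\subsection*{References}
\hspace*{\parindent}J. Armstrong, Classifying financial markets up to isomorphism,
{\it Proc. Royal Society A} {\bf 476} (2020); arXiv:1810.03546.
\par M.J. Brennan, The role of learning in dynamic portfolio decisions,
{\it European Finance Rev.} {\bf 1} (1998), 295--306.
\par N. Dokuchaev, Optimal solution of investment problems via linear parabolic equations
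generated by Kalman filter, {\it SIAM J. Control Optim.} {\bf 44} (2005), 1239--1258;
arXiv:0804.4522.
\par N. Dokuchaev, Mutual fund theorem for continuous time markets with random
coefficients, {\it Theory and Decision} {\bf 76} (2014), 179--199.
\par G. Gennotte, Optimal portfolio choice under incomplete information,
{\it J. Finance} {\bf 41} (1986), 733--749.
\par I. Karatzas, X. Zhao, Bayesian adaptive portfolio optimization. In {\it Option
Pricing, Interest Rates and Risk Management}, Cambridge University Press, 2001.
\par A. Khanna, M. Kulldorff, A generalization of the mutual fund theorem,
{\it Finance and Stochastics} {\bf 3} (1999), 167--185.
\par P. Kr\"uhner, M. Larsson, Affine processes with compact state space,
{\it Electron. J. Probab.} {\bf 23} (2018); arXiv:1706.07579.
\par Y. Kuwana, Certainty equivalence and logarithmic utilities in consumption/investment
problems, {\it Mathematical Finance} {\bf 5} (1995), 297--310.
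\par P. Lakner, Optimal trading strategy for an investor: the case of partial information,
{\it Stoch. Processes Appl.} {\bf 76} (1998), 77--97.
\par R.S. Liptser, A.N. Shiryaev, {\it Statistics of Random Processes. I. General Theory},
2nd ed., Springer, Berlin, 2001.
\par E. Lukacs, {\it Characteristic Functions}, 2nd ed., Griffin, London, 1970.
\par R.C. Merton, Optimum consumption and portfolio rules in a continuous-time model,
{\it J. Economic Theory} {\bf 3} (1971), 373--413.
\par D. Ocone, A symmetry characterization of conditionally independent increment
martingales. In {\it Barcelona Seminar on Stochastic Analysis}, Birkh\"auser, 1993,
147--167.
\par S.A. Ross, Mutual fund separation in financial theory: the separating distributions,
{\it J. Economic Theory} {\bf 17} (1978), 254--286.
\par W. Schachermayer, M. S\^irbu, E. Taflin, In which financial markets do mutual fund
theorems hold true?, {\it Finance and Stochastics} {\bf 13} (2009), 49--77;
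arXiv:0710.1909.
\end{document}
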